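# Multiobjective Optimization with Equilibrium Constraints beyond Asplund and Smooth Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich obtained qualified necessary optimality conditions for multiobjective problems with equilibrium constraints and closed preferences in Asplund spaces. We prove conditions of this type, with sequential limits of Hadamard normals in place of Fréchet ones, whenever a certain finite product of the underlying spaces has a property that we call (S). Every space of Stegall's class has this property, and so do some spaces that are not weak Asplund. We assume locally Lipschitzian single-valued data, a sequential normal compactness property of the level sets, and either metric subregularity or a Fredholm qualification condition with normal compactness. The restriction on the constraint space is exact up to a Hilbert factor: the rule holds for all subregular constraints with values in $P_0\times H$, for every Hilbert space $H$, if and only if $P_0$ has (S). The proof rests on a variational principle of Borwein–Preiss type that needs no smooth norm or bump function.

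**Key words.** multiobjective optimization, equilibrium constraints, necessary optimality conditions, variational principles, Stegall spaces

**Mathematics Subject Classification:** 90C29, 49J52, 49J53, 49K27, 46B20

## 1 Introduction

We consider *multiobjective optimization problems with equilibrium constraints* (MOPECs) of the form

$$\text{minimize } f(x,y)\text{ with respect to }\prec\quad\text{subject to}\quad 0\in q(x,y)+Q(x,y).\tag{1.1}$$

Here $X,Y,Z,P$ are Banach spaces, $w=(x,y)$ ranges over $W:=X\times Y$, the mappings $f\colon W\to Z$ and $q\colon W\to P$ are single-valued, and $Q\colon W\rightrightarrows P$ is set-valued. The preference $\prec$ on $Z$ has level sets $\mathcal L(z):=\{u\mid u\prec z\}$. The constraint is a generalized equation in the sense of Robinson [23].

After the finite-dimensional work of Ye and Zhu [24], Mordukhovich [20, Theorem 3.4] showed that a local solution $\bar w$, with $\bar z:=f(\bar w)$ and $\bar p:=-q(\bar w)$, admits multipliers satisfying

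$$0\in\partial\langle z^*,f\rangle(\bar w)+\partial\langle p^*,q\rangle(\bar w)+D^*Q(\bar w,\bar p)(p^*),\qquad 0\ne z^*\in N_+(\bar z;\operatorname{cl}\mathcal L(\bar z)).\tag{1.2}$$

His assumptions are strictly Lipschitzian data, a Fredholm qualification condition, sequential normal compactness, and the Asplund property of all four spaces.

The last assumption persists in recent work. Mao and Ye [16] develop directional conditions in Asplund spaces. Cuong, Kruger and Thao [5, 6] treat more general preferences, but pass to Clarke normals outside Asplund spaces. In arbitrary Banach spaces one can also use Ioffe's approximate normals [13], at the price of topological limits and stronger, topological, compactness assumptions.

A *sequential* theory needs elementary subgradients at nearby points. To our knowledge, these have come from two sources. One is a smooth norm or bump function, through the variational principles of Borwein and Preiss [4] and of Deville, Godefroy and Zizler [7]; see also [3]. The other is Fabian's separable reduction in Asplund spaces [8], whose consequences were carried over to Asplund generated spaces in [10].

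The main goal of this paper is to dispense with both sources and to identify the spaces in which the sequential rule holds. Theorem 4.2 proves the rule under property (S) of Definition 2.3. This covers the smooth, Asplund and Asplund generated spaces just mentioned, the whole of Stegall's class, and, as a constraint or objective space, the space of Moors and Somasundaram [18], which is not weak Asplund. Theorem 5.1 shows that (S) is necessary for the rule under metric subregularity, once a Hilbert factor is allowed. We also obtain the fuzzy sum rule for Hadamard subgradients in all Stegall spaces.

Our rule is stated through coderivatives of $f$ and $q$. In weakly compactly generated (WCG) Asplund spaces, which include the reflexive ones, it reduces to (1.2) for strictly Lipschitzian data. In other Asplund spaces Hadamard normals may be more numerous than Fréchet normals, and there we claim no gain over [20].

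Section 2 introduces the constructions and property (S). Section 3 contains the variational principle. Section 4 derives the optimality conditions, and Section 5 proves the converse.

All spaces are real Banach spaces, products carry the sum norm, $\mathbb B$ is a closed unit ball, and $d(\cdot;\Omega)$ is the distance function. Diameters of sets in dual spaces refer to the norm. For convex $g$, the symbols $\partial g$ and $\partial_r g$ denote the subdifferential and the $r$-subdifferential of convex analysis. We freely use Ekeland's principle, the Brøndsted–Rockafellar theorem [22], and the sandwich theorem, which places a continuous affine function between a continuous convex function and a continuous concave minorant.

## 2 Tools of Variational Analysis in Non-Asplund Spaces

For $\varphi\colon E\to\mathbb R$ Lipschitzian around $x$ and $\varepsilon\ge0$, the *Dini–Hadamard $\varepsilon$-subdifferential* is

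$$\partial^-_\varepsilon\varphi(x):=\Big\{x^*\ \Big|\ \liminf_{t\downarrow0}\frac{\varphi(x+tv)-\varphi(x)}t\ge\langle x^*,v\rangle-\varepsilon\|v\|\ \text{ for all }v\in E\Big\}.$$

Let $\partial_H\varphi(\bar x)$ consist of the weak\* limits of sequences $x_k^*\in\partial^-_{\varepsilon_k}\varphi(x_k)$ with $x_k\to\bar x$ and $\varepsilon_k\to0$.

Given $\Omega\colon Z\rightrightarrows E$ and $\bar x\in\Omega(\bar z)$, call a sequence $(x_k^*)$ *admissible* if

$$x_k^*\in\partial^-_{\varepsilon_k}d(\cdot;\Omega(z_k))(x_k),\qquad x_k\in\Omega(z_k),\qquad (z_k,x_k,\varepsilon_k)\to(\bar z,\bar x,0).$$

The *extended normal cone* $N_H^+(\bar x;\Omega(\bar z))$ consists of the nonnegative multiples of weak\* limits of admissible sequences. We say that $\Omega$ is *H-ISNC* at $(\bar z,\bar x)$ if every weak\* null admissible sequence is norm null. For a constant set $\Omega$ we write $N_H(\bar x;\Omega)$ and *H-SNC*. The *coderivative* is

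$$D_H^*Q(\bar w,\bar p)(p^*):=\{w^*\mid(w^*,-p^*)\in N_H((\bar w,\bar p);\operatorname{gph}Q)\},$$

with $\bar p$ omitted for single-valued mappings. These notions are unchanged by equivalent renorming. The objects $N_+$, $N$, $D^*$ and the properties ISNC and SNC of [20] are defined in the same way from Fréchet normals $x_k^*\in\widehat N(x_k;\Omega(z_k))$.

Call $v$ *tangent* to $\Omega$ at $x\in\Omega$ if $\liminf_{t\downarrow0}d(x+tv;\Omega)/t=0$. Clearly

$$\langle x^*,v\rangle\le\varepsilon\|v\|\quad\text{for tangent }v\text{ and }x^*\in\partial^-_\varepsilon d(\cdot;\Omega)(x).\tag{2.1}$$

By definition, $N_H$ lies in the cone generated by Ioffe's approximate subdifferential of the distance function. For closed convex sets H-SNC is the usual SNC property. The latter is strictly weaker than the compactly epi-Lipschitzian property used in the topological theory [11].

**Proposition 2.1 (agreement with Fréchet constructions).** *Let $E$ be a WCG Asplund space and let $\Omega$ have closed values. Then $N_H^+=N_+$, and H-ISNC is equivalent to ISNC.*

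**Proof.** Fréchet normals of norm at most one are Fréchet subgradients of the distance function. Hence $N_+\subset N_H^+$, and H-ISNC implies ISNC.

Let $S_j$ be the union of the sets $\widehat N(x;\Omega(z))\cap\mathbb B$ over $x\in\Omega(z)$ with $\|(z,x)-(\bar z,\bar x)\|<1/j$. Take such a pair $(z,x)$ and $x^*\in\partial_\varepsilon^-d(\cdot;\Omega(z))(x)$. For a finite-dimensional subspace $L$ and $\eta>0$, the function

$$(u,u')\mapsto\|u-u'\|-\langle x^*,u\rangle+(\varepsilon+\eta)\|u-x\|$$

has a local minimum at $(x,x)$ on $(x+L)\times\Omega(z)$. The Fréchet fuzzy sum rule [19, Theorem 2.33] gives $x^*\in S_j+L^\perp+(\varepsilon+4\eta)\mathbb B$. Consequently $x^*\in\operatorname{cl}^*S_j+\varepsilon\mathbb B$.

By a theorem of Borwein and Fitzpatrick [2], if $(S_j)$ is a decreasing sequence of bounded sets in the dual of a WCG space, then each point of $\bigcap_j\operatorname{cl}^*S_j$ is the weak\* limit of a sequence $x_j^*\in S_j$. Thus $N_H^+\subset N_+$.

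Under ISNC, apply the same theorem to the unit vectors of $S_j$. It yields an index $j$ and a finite set $V\subset E$ with $\|x^*\|\le\max_{v\in V}|\langle x^*,v\rangle|$ on $S_j$. This inequality extends to $\operatorname{cl}^*S_j$, which gives H-ISNC. △

A mapping $q$, Lipschitzian around $\bar w$, is *strictly Lipschitzian* at $\bar w$ if the quotients $(q(w_k+t_kv)-q(w_k))/t_k$ have a norm convergent subsequence whenever $v\in W$, $w_k\to\bar w$ and $t_k\downarrow0$.

**Proposition 2.2 (coderivatives of Lipschitzian mappings).** *Let $q\colon W\to P$ be Lipschitzian around $\bar w$ with constant $\ell$, and let $b^*\in D_H^*q(\bar w)(p^*)$.*

*(i) If $\dim P<\infty$, then $b^*\in\partial_H\langle p^*,q\rangle(\bar w)$.*

*(ii) If $q$ is strictly Lipschitzian at $\bar w$ and $p^*=0$, then $b^*=0$.*

*(iii) If $q$ is strictly differentiable at $\bar w$, then $b^*=\nabla q(\bar w)^*p^*$.*

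**Proof.** After scaling, $(b^*,-p^*)$ is the limit of an admissible sequence $(b_k^*,-p_k^*)$ at points $(w_k,q(w_k))$. In case (i), compactness of the difference quotients and (2.1) give $b_k^*\in\partial^-_{\eta_k}\langle p^*,q\rangle(w_k)$ with $\eta_k=(1+\ell)\varepsilon_k+\ell\|p_k^*-p^*\|\to0$.

For (ii) and (iii), fix $v$ and let $C$ be the set of all limits of the quotients in the definition above. A diagonal argument shows that $C$ is compact. Hence there are $t_k\downarrow0$ such that, for all $\pi\in C$,

$$t_k^{-1}d\big((w_k,q(w_k))+t_k(v,\pi);\operatorname{gph}q\big)\ge\langle b_k^*,v\rangle-\langle p_k^*,\pi\rangle-\varepsilon_k\|(v,\pi)\|-1/k.$$

Along a subsequence, $(q(w_k+t_kv)-q(w_k))/t_k$ tends to some $\pi\in C$. For this $\pi$ the left-hand side tends to zero, so $\langle b^*,v\rangle\le\langle p^*,\pi\rangle$. Both assertions follow because $v$ is arbitrary. △

An *usco* is an upper semicontinuous mapping with nonempty compact values; dual spaces carry the weak\* topology here. Every usco contains a minimal one. An usco $\Phi$ is minimal if and only if, for open sets $U$ and $V$,

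$$\Phi(U)\cap V\neq\emptyset\ \Longrightarrow\ \Phi(U')\subset V\text{ for some nonempty open }U'\subset U;\tag{2.2}$$

see [9, Chapter 3].

**Definition 2.3 (property (S)).** A Banach space $E$ has *property (S)* if $\inf_{t\in T}\operatorname{diam}\Phi(t)=0$ for every nonempty complete metric space $T$ and every minimal usco $\Phi\colon T\rightrightarrows\mathbb B_{E^*}$.

This relaxes two known notions. We call $E$ a *Stegall space* if every minimal usco from a Baire space into $E^*$ is single-valued on a residual set. We call $E$ *weakly Stegall* if every minimal usco from a nonempty complete metric space into $E^*$ is single-valued somewhere [17].

Stegall spaces are weak Asplund and are stable under finite products. They include all subspaces of Asplund generated spaces, in particular all Asplund and all separable spaces [9]. They also include all spaces with a Lipschitzian Gâteaux smooth bump function [14]. The space constructed in [18] is weakly Stegall but not weak Asplund, so it belongs to none of these subclasses.

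**Proposition 2.4 (consequences of property (S)).** *Property (S) passes to isomorphic copies and to factors of a product. If $E$ has (S), then $\mathbb B_{E^*}$ is weak\* sequentially compact, and $E\times E'$ has (S) for every Stegall space $E'$.*

**Proof.** The first assertion is immediate. For the last one, the coordinate projections $\Phi_1,\Phi_2$ of a minimal usco are minimal by (2.2). The mapping $\Phi_2$ is single-valued on a dense $G_\delta$ set, which is completely metrizable. The restriction of $\Phi_1$ to this set is minimal by (2.2), so it has arbitrarily small values.

For compactness we adapt an argument known for Gâteaux differentiability spaces [15]. Suppose that $(x_n^*)\subset\mathbb B$ has no weak\* convergent subsequence. For infinite $I\subset\mathbb N$, let $C(I)$ be the cluster set of $(x_n^*)_{n\in I}$. There are an infinite $I_0$ and $\delta>0$ such that $\operatorname{diam}C(I)\ge\delta$ for all infinite $I\subset I_0$. Otherwise a diagonal subsequence would have only one cluster point.

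Put $\varphi(v):=\limsup_{n\in I_0}\langle x_n^*,v\rangle$. If this upper limit is a limit along $I\subset I_0$, then $C(I)\subset\partial\varphi(v)$. Thus $\operatorname{diam}\partial\varphi(v)\ge\delta$ for all $v$. The mapping $\partial\varphi$ is minimal among convex-valued uscos [22, Section 7], so its values are the weak\* closed convex hulls of the values of any minimal usco contained in it. Taking this hull preserves diameters, which contradicts (S). △

In particular, $\ell^\infty$ does not have (S).

## 3 Variational Principle without Smooth Renorming

Let $E$ be any Banach space and let $h\colon E\to(-\infty,\infty]$ be proper and lower semicontinuous. A *contact pair* $(g,x)$ consists of a convex Lipschitzian function $g\colon E\to\mathbb R$ and a point $x$ such that

$$h+g\ge0\ \text{ on }E,\qquad h(x)+g(x)=0.$$

Equip the set $\mathcal P$ of contact pairs with the metric

$$\rho\big((g,x),(g',x')\big):=\|x-x'\|+\sup_{\xi\in E}\frac{|g(\xi)-g'(\xi)|}{1+\|\xi\|},$$

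and put $\Delta(g,x):=\partial g(x)$.

A finite convex function bounded above by $\alpha+L\|\cdot\|$ is $L$-Lipschitzian. Hence $|\operatorname{Lip}g-\operatorname{Lip}g'|\le\rho((g,x),(g',x'))$. Together with the lower semicontinuity of $h$, this shows that $\mathcal P$ is complete. On bounded subsets of $\mathcal P$ the mapping $\Delta$ is bounded and has a closed graph, so it is an usco.

**Lemma 3.1 (subgradients of nearby pairs).** *Let $(g',x')\in\mathcal P$ and $r>0$. If $(g,x)\in\mathcal P$ is close enough to $(g',x')$, then every $c\in\partial g(x)$ satisfies*

$$g'(\xi)\ge g'(x')+\langle c,\xi-x'\rangle-r\|\xi-x'\|-r\quad\text{for all }\xi\in E.$$

**Proof.** If the pairs are at distance $\rho\le1$, then $\|c\|\le\operatorname{Lip}g'+1$ and

$$g'(\xi)\ge g(x)+\langle c,\xi-x\rangle-\rho\,(1+\|x'\|+\|\xi-x'\|).$$

It remains to note that $g(x)\to g'(x')$ and $x\to x'$ as $\rho\to0$. △

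The next lemma is the central step. It uses minimal convex majorants, which have been studied for other purposes by Gorokhovik [12].

**Lemma 3.2 (slicing of subdifferentials).** *For each nonempty open $\mathcal O\subset\mathcal P$ there is a nonempty set $A(\mathcal O)\subset E^*$ with the following property. Given $c\in A(\mathcal O)$, $v\in\mathbb B_E$ and $\varepsilon>0$, there is a nonempty open $\mathcal O'\subset\mathcal O$ such that*

$$\Delta(\mathcal O')\subset A(\mathcal O)+\varepsilon\mathbb B\quad\text{and}\quad\langle c'',v\rangle\ge\langle c,v\rangle-\varepsilon\ \text{ for all }c''\in\Delta(\mathcal O').$$

**Proof.** *Step 1: the set $A(\mathcal O)$.* Pick $(g,x)\in\mathcal O$ and $\theta\in(0,1)$ such that $\mathcal O$ contains the closed ball of radius $\theta(8+2\|x\|)$ about $(g,x)$. Put $g_1:=g+\theta\|\cdot-x\|$ and consider the convex functions $\gamma$ satisfying

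$$g_1-\theta^2\le\gamma\le g_1,\qquad h+\gamma\ge0.\tag{3.1}$$

This family contains $g_1$ and the pointwise infimum of each of its chains. By Zorn's lemma it has a minimal element $\gamma$, which is Lipschitzian with some constant $L$. Since $-h(x)=g_1(x)$, we have $\gamma(x)=g_1(x)$. Hence the open set $O:=\{\gamma>g_1-\theta^2\}$ is nonempty. Define $A(\mathcal O):=\partial\gamma(O)$.

*Step 2: choice of constants.* Let $c\in\partial\gamma(a_0)$ with $a_0\in O$, and take $s>0$ such that $a:=a_0+sv\in O$. Every $c'\in\partial_\delta\gamma(a)$ satisfies $\langle c'-c,sv\rangle\ge-\delta$. By this and the Brøndsted–Rockafellar theorem, there is $\delta>0$ such that

$$\partial_\delta\gamma(a)\subset\big(A(\mathcal O)+\tfrac\varepsilon2\mathbb B\big)\cap\big\{c'\mid\langle c',v\rangle\ge\langle c,v\rangle-\tfrac\varepsilon2\big\}.\tag{3.2}$$

Choose $t\in(0,\theta^2]$ with

$$\gamma(a)-t\ge g_1(a)-\theta^2,\qquad 2t+2L\sqrt t\le\delta,\qquad 4\sqrt t\le\varepsilon.$$

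*Step 3: a new contact pair.* The function

$$\gamma_t(y):=\inf\{\lambda(\gamma(a)-t)+(1-\lambda)\gamma(u)\mid\lambda\in[0,1],\ u\in E,\ y=\lambda a+(1-\lambda)u\}$$

is convex and satisfies $g_1-\theta^2\le\gamma_t\le\gamma$ and $\gamma_t(a)<\gamma(a)$. By minimality, $h+\gamma_t$ takes a negative value. Thus there is $y=\lambda a+(1-\lambda)u$ with

$$h(y)+\lambda\gamma(a)+(1-\lambda)\gamma(u)<\lambda t.$$

Since $\gamma$ is convex and $h+\gamma\ge0$, it follows that $\lambda>0$ and

$$h(y)+\gamma(y)<\lambda t,\qquad\lambda\gamma(a)+(1-\lambda)\gamma(u)-\gamma(y)<\lambda t.\tag{3.3}$$

Ekeland's principle gives a point $x'$ that minimizes $h+\gamma+\sqrt t\,\|\cdot-x'\|$ and satisfies $\|x'-y\|\le\lambda\sqrt t$ and $(h+\gamma)(x')<\lambda t$. Then $(g',x')\in\mathcal P$ for

$$g':=\gamma+\sqrt t\,\|\cdot-x'\|-(h+\gamma)(x').$$

By (3.1), $\theta\|x'-x\|\le(h+g_1)(x')\le t+\theta^2$. Hence $\|x'-x\|\le2\theta$ and $|g'-g|\le2\theta\|\cdot-x\|+4\theta^2$. The choice of $\theta$ ensures that $(g',x')\in\mathcal O$.

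*Step 4: subgradients near the new pair.* Let $\mathcal O'\subset\mathcal O$ be an open neighborhood of $(g',x')$ given by Lemma 3.1 for $r=\lambda t$. For $c''\in\Delta(\mathcal O')$ we have

$$\gamma(\xi)\ge\gamma(x')+\langle c'',\xi-x'\rangle-2\sqrt t\,\|\xi-x'\|-\lambda t\quad\text{for all }\xi.$$

Insert an affine function $l$ between the two sides. Its slope $c'$ satisfies $\|c'-c''\|\le2\sqrt t$ and $\|c'\|\le L$. The function $e:=\gamma-l$ is nonnegative and $2L$-Lipschitzian, and $e(x')\le\lambda t$. By (3.3),

$$\lambda e(a)\le\lambda e(a)+(1-\lambda)e(u)\le e(y)+\lambda t\le\lambda(2t+2L\sqrt t)\le\lambda\delta.$$

So $e(a)\le\delta$, whence $c'\in\partial_\delta\gamma(a)$. The assertion follows from (3.2) and $\|c'-c''\|\le\varepsilon/2$. △

We now iterate the lemma. The passage from a tree of choices to an usco on its branches is borrowed from the game characterization of weakly Stegall spaces; see [17, 18].

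**Theorem 3.3 (density of smooth contacts).** *Let $F$ be a closed subspace of $E$ with property (S), and let $\eta>0$. Then the pairs $(g,x)$ with $\operatorname{diam}\big(\partial g(x)|_F\big)\le\eta$ are dense in $\mathcal P$. If $F$ is weakly Stegall, this also holds for $\eta=0$.*

**Proof.** Fix a set $A(\mathcal O)$ as in Lemma 3.2 for every nonempty open $\mathcal O$. Given a nonempty bounded open set $\mathcal O_0$, let $T$ consist of all sequences $\tau=(\mathcal O_k)_{k\ge1}$ of nonempty open sets such that, for $k\ge0$,

$$\operatorname{cl}\mathcal O_{k+1}\subset\mathcal O_k,\qquad\operatorname{diam}\mathcal O_{k+1}\le2^{-k},\qquad\Delta(\mathcal O_{k+1})\subset A(\mathcal O_k)+2^{-k}\mathbb B.$$

By Lemma 3.2, every finite sequence of this kind extends to an element of $T$. Let the distance between distinct sequences be $2^{-k}$, where $k$ is the first index at which they differ. Then $T$ is a nonempty complete metric space.

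The intersection $\bigcap_k\mathcal O_k$ is a single pair $\pi(\tau)$, and $\pi$ is continuous. Hence $\Psi(\tau):=\Delta(\pi(\tau))|_F$ is a bounded usco. Take a minimal usco $\Psi_0\subset\Psi$.

Fix $\tau\in T$, $c\in\Delta(\pi(\tau))$ and $v\in\mathbb B_F$. For each $k$ choose $c_k\in A(\mathcal O_k)$ with $\|c-c_k\|\le2^{-k}$. Apply Lemma 3.2 to $\mathcal O_k$, $c_k$, $v$ and $2^{-k}$, shrink the resulting open set, and extend. This gives $\tau^k\in T$ that agrees with $\tau$ up to index $k$ and satisfies

$$\langle c',v\rangle\ge\langle c,v\rangle-2^{1-k}\quad\text{for all }c'\in\Psi(\tau^k).$$

Since $\tau^k\to\tau$ and $\Psi_0$ is upper semicontinuous, we get $\max\langle\Psi_0(\tau),v\rangle\ge\langle c,v\rangle$. Thus $\Psi(\tau)$ lies in the weak\* closed convex hull of $\Psi_0(\tau)$, and the two sets have equal diameters. By the assumption on $F$, this diameter is at most $\eta$ for some $\tau$. The pair $\pi(\tau)\in\mathcal O_0$ is as required. △

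Recall that $x^*$ is a *Hadamard subgradient* of a lower semicontinuous function $\varphi$ at $x$ if $\liminf_{t\downarrow0,\,v'\to v}(\varphi(x+tv')-\varphi(x))/t\ge\langle x^*,v\rangle$ for all $v$.

**Corollary 3.4 (smooth variational principle and fuzzy sum rule).** *Let $\varepsilon,\lambda>0$.*

*(i) Let $E$ be weakly Stegall and $h(x_0)<\inf h+\varepsilon\lambda$. Then there are $\hat x$ with $\|\hat x-x_0\|<\lambda$ and a convex $\varepsilon$-Lipschitzian function $g$, Gâteaux differentiable at $\hat x$, such that $\hat x$ minimizes $h+g$.*

*(ii) Let $E$ be a Stegall space, let $\varphi_1$ be lower semicontinuous and finite at $\bar x$, and let $\varphi_2$ be Lipschitzian around $\bar x$. If $\bar x$ locally minimizes $\varphi_1+\varphi_2$, then there are points $x_i$ and Hadamard subgradients $x_i^*$ of $\varphi_i$ at $x_i$ such that $\|x_i-\bar x\|$, $|\varphi_i(x_i)-\varphi_i(\bar x)|$ and $\|x_1^*+x_2^*\|$ are all less than $\varepsilon$.*

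**Proof.** (i) Ekeland's principle gives a contact pair $(g_0,x)$ with $\operatorname{Lip}g_0<\varepsilon$ and $\|x-x_0\|<\lambda$. These conditions are open in $\mathcal P$, so Theorem 3.3 applies with $F=E$ and $\eta=0$.

(ii) On $E^2$, let $h(u_1,u_2):=\varphi_1(u_1)+\varphi_2(u_2)$ in a small closed ball about $(\bar x,\bar x)$, and $h:=\infty$ elsewhere. If $\ell$ is a Lipschitz constant of $\varphi_2$, then $\ell\|u_1-u_2\|-h(\bar x,\bar x)$ forms a contact pair with $(\bar x,\bar x)$.

Take a nearby pair $(g,(x_1,x_2))$ with $g$ Gâteaux differentiable at $(x_1,x_2)$. The components of $(x_1^*,x_2^*):=-\nabla g(x_1,x_2)$ are Hadamard subgradients. Lemma 3.1, tested on the diagonal, gives $\|x_1^*+x_2^*\|\le2r$ with $r$ arbitrarily small. The function values are close because $h(x_1,x_2)=-g(x_1,x_2)$ and $\varphi_2$ is continuous. △

## 4 Necessary Conditions for General MOPECs

We assume that $\prec$ is a *closed preference* around $\bar z$. This means that for all $u,v,z$ in a neighborhood of $\bar z$,

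$$z\notin\mathcal L(z),\qquad z\in\operatorname{cl}\mathcal L(z),\qquad\big[v\in\operatorname{cl}\mathcal L(u),\ u\prec z\big]\Longrightarrow v\prec z.\tag{4.1}$$

These are the properties used in the proofs of [20, 21]. Let $\Sigma$ be the feasible set of (1.1). A point $\bar w\in\Sigma$ is a *local solution* if no $w\in\Sigma$ near $\bar w$ satisfies $f(w)\prec f(\bar w)$.

We first derive an approximate multiplier rule in which only the space of residuals is restricted.

**Lemma 4.1 (approximate multipliers).** *Let $E=E_1\times\dots\times E_m$, and let $\Omega=\Omega_1\times\dots\times\Omega_m$ be closed around $x^0\in\Omega$. Let $F$ have property (S), let $R\colon E\to F$ be a bounded linear operator with a bounded linear right inverse $J$, and let $\psi\colon F\to\mathbb R$ be convex and Lipschitzian. Put*

$$K:=\|R\|\operatorname{Lip}\psi+2,\qquad C:=2+5\|R\|\,\|J\|.$$

*Suppose that $x^0$ locally minimizes $\psi(Rx)+\varepsilon\|x-x^0\|$ on $\Omega$, where $0<\varepsilon\le1$. Then for each $r>0$ there are $\hat x\in\Omega$ with $\|\hat x-x^0\|\le r$ and $y^*\in\partial_r\psi(Rx^0)$ such that*

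$$-K^{-1}(R^*y^*)_i\in\partial^-_{C\varepsilon}d(\cdot;\Omega_i)(\hat x_i),\qquad i=1,\dots,m.$$

**Proof.** We may assume that $r\le\varepsilon$. Let $h$ be the indicator function of the intersection of $\Omega$ with a small closed ball about $x^0$. Then $\psi\circ R+\varepsilon\|\cdot-x^0\|-\psi(Rx^0)$ forms a contact pair with $x^0$.

Apply Theorem 3.3 to the closed subspace $J(F)$, together with Lemma 3.1. We obtain a contact pair $(g,\hat x)$, with $\hat x$ interior to the ball, such that

$$\|\hat x-x^0\|\le r,\qquad\operatorname{Lip}g\le K,\qquad\operatorname{diam}\big(\partial g(\hat x)|_{J(F)}\big)\le\varepsilon,$$

and every $c\in\partial g(\hat x)$ satisfies

$$\psi(R\xi)\ge\psi(Rx^0)+\langle c,\xi-x^0\rangle-2\varepsilon\|\xi-x^0\|-r\quad\text{for all }\xi.$$

Insert an affine function between the two sides. Its slope vanishes on $\ker R$, so it equals $R^*y_c^*$ for some $y_c^*$. Moreover, $y_c^*\in\partial_r\psi(Rx^0)$ and $\|c-R^*y_c^*\|\le2\varepsilon$.

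Since $J^*R^*$ is the identity, $\|y_c^*-y_{c'}^*\|\le5\varepsilon\|J\|$ for $c,c'\in\partial g(\hat x)$. Taking for $y^*$ any one of the $y_c^*$, we get $\partial g(\hat x)\subset R^*y^*+C\varepsilon\mathbb B$.

The point $\hat x$ locally minimizes $g+Kd(\cdot;\Omega)$. Therefore, for $v\in E_i$,

$$K\liminf_{t\downarrow0}\frac{d(\hat x_i+tv;\Omega_i)}t\ge-g'(\hat x;v)\ge-\langle(R^*y^*)_i,v\rangle-C\varepsilon\|v\|.$$

Dividing by $K\ge1$ completes the proof. △

Here is the main result. Error bounds and calmness, as in alternative (a), were used with general preferences in [1, 24]. The Ekeland arguments below follow the pattern of the extended extremal principle [21].

**Theorem 4.2 (qualified necessary conditions for MOPECs under property (S)).** *Suppose that $Z\times P\times W\times W$ has property (S). Let $\bar w$ be a local solution to (1.1) for a preference satisfying (4.1). Assume that $f$ and $q$ are Lipschitzian around $\bar w$, that $\operatorname{gph}Q$ is closed around $(\bar w,\bar p)$, and that $\operatorname{cl}\mathcal L$ is H-ISNC at $(\bar z,\bar z)$, which is automatic if $\dim Z<\infty$. Assume also one of the following.*

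*(a) Metric subregularity: there is $\kappa>0$ such that $d(w;\Sigma)\le\kappa\,d(0;q(w)+Q(w))$ for all $w$ near $\bar w$.*

*(b) The Fredholm qualification condition*

$$\big[b^*\in D_H^*q(\bar w)(p^*),\ -b^*\in D_H^*Q(\bar w,\bar p)(p^*)\big]\Longrightarrow(b^*,p^*)=0\tag{4.2}$$

*holds, and either $\dim P<\infty$ or $\operatorname{gph}Q$ is H-SNC at $(\bar w,\bar p)$.*

*Then there are $z^*\in N_H^+(\bar z;\operatorname{cl}\mathcal L(\bar z))\setminus\{0\}$ and $p^*\in P^*$ such that*

$$0\in D_H^*f(\bar w)(z^*)+D_H^*q(\bar w)(p^*)+D_H^*Q(\bar w,\bar p)(p^*).\tag{4.3}$$

**Proof.** Let $\ell$ be a Lipschitz constant of $f$ and $q$ around $\bar w$. Locally closed sets are intersected with small fixed closed balls whenever Ekeland's principle is applied.

*Step 1: (b) implies (a).* If (a) fails, there are $w_k^0\to\bar w$ and $p_k^0\in Q(w_k^0)$ with

$$0<\alpha_k:=\|q(w_k^0)+p_k^0\|<d(w_k^0;\Sigma)/k.$$

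Ekeland's principle gives $(w_k,p_k)\in\operatorname{gph}Q$, within $k\alpha_k$ of $(w_k^0,p_k^0)$, that locally minimizes

$$\|q(w)+p\|+k^{-1}\|(w,p)-(w_k,p_k)\|$$

on $\operatorname{gph}Q$. Then $(w_k,p_k)\to(\bar w,\bar p)$ and $w_k\notin\Sigma$, so $\pi_k:=q(w_k)+p_k\ne0$.

For $x=((w_2,p_2),(w,p))$ put $Rx:=(p_2+p,\,w-w_2)$ and $\psi(\pi,u):=\|\pi\|+\ell\|u\|$. The operator $R$ has the right inverse $(\pi,u)\mapsto((-u,\pi),(0,0))$. On $\operatorname{gph}q\times\operatorname{gph}Q$ we have $\psi(Rx)\ge\|q(w)+p\|$, with equality at $x^k:=((w_k,q(w_k)),(w_k,p_k))$.

Apply Lemma 4.1 at $x^k$ with $F=P\times W$, $\varepsilon=1/k$ and $r=\|\pi_k\|/k$. It gives a bounded sequence $(p_k^*,b_k^*)\in\partial_r\psi(\pi_k,0)$ such that $K^{-1}(b_k^*,-p_k^*)$ is admissible for $\operatorname{gph}q$ and $K^{-1}(-b_k^*,-p_k^*)$ is admissible for $\operatorname{gph}Q$. The $r$-subgradient inequality at the origin yields $\|p_k^*\|\ge1-1/k$.

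By Proposition 2.4, a subsequence converges weak\*, and its limit is zero by (4.2). Either compactness assumption in (b) now forces $\|p_k^*\|\to0$ along this subsequence, a contradiction.

*Step 2: exact penalization under (a).* By (4.1) there are $z_k\prec\bar z$ with $0<\varepsilon_k:=\|z_k-\bar z\|^{1/2}\to0$ and $z_k\in\Lambda_k:=\operatorname{cl}\mathcal L(z_k)$. Apply Ekeland's principle to $\|f(w)-z\|$ on $\Sigma\times\Lambda_k$, starting from $(\bar w,z_k)$. We get points $(w_k,u_k)\to(\bar w,\bar z)$ that locally minimize

$$\|f(w)-z\|+\varepsilon_k(\|w-w_k\|+\|z-u_k\|)$$

on $\Sigma\times\Lambda_k$. For large $k$ we have $\zeta_k:=f(w_k)-u_k\ne0$, since otherwise $f(w_k)\prec\bar z$ by (4.1).

Let $\Omega^k:=\operatorname{gph}f\times\operatorname{gph}q\times\operatorname{gph}Q\times\Lambda_k$. For $x=((w_1,z_1),(w_2,p_2),(w,p),z)$ define

$$Rx:=(z_1-z,\ p_2+p,\ w-w_1,\ w-w_2),$$

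$$\psi(\zeta,\pi,v_1,v_2):=\|\zeta\|+M(\|\pi\|+\|v_1\|+\|v_2\|),\qquad M:=\ell+2\kappa(\ell+1)^2.$$

A right inverse of $R$ is $(\zeta,\pi,v_1,v_2)\mapsto((-v_1,\zeta),(-v_2,\pi),(0,0),0)$. Put

$$x^k:=\big((w_k,f(w_k)),(w_k,q(w_k)),(w_k,-q(w_k)),u_k\big).$$

Let $k$ be large and $x\in\Omega^k$ be near $x^k$. By (a), there is $w'\in\Sigma$ with

$$\|w'-w\|\le2\kappa\|q(w)+p\|\le2\kappa(\|p_2+p\|+\ell\|w-w_2\|).$$

Comparing $(w_k,u_k)$ with $(w',z)$, we obtain

$$\begin{aligned}\psi(Rx^k)=\|\zeta_k\|&\le\|z_1-z\|+\ell\|w-w_1\|+(\ell+1)\|w'-w\|+\varepsilon_k\|x-x^k\|\\&\le\psi(Rx)+\varepsilon_k\|x-x^k\|.\end{aligned}$$

*Step 3: passage to the limit.* Apply Lemma 4.1 at $x^k$ with $\varepsilon=\varepsilon_k$ and $r=\varepsilon_k\|\zeta_k\|$. The constants $K$ and $C$ do not depend on $k$. We get a bounded sequence $(z_k^*,p_k^*,a_k^*,b_k^*)\in\partial_r\psi(\zeta_k,0,0,0)$, and $\|z_k^*\|\ge1-\varepsilon_k$ as in Step 1. After division by $K$, the sequences

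$$(a_k^*,-z_k^*),\qquad(b_k^*,-p_k^*),\qquad(-a_k^*-b_k^*,-p_k^*),\qquad z_k^*$$

are admissible for $\operatorname{gph}f$, $\operatorname{gph}q$, $\operatorname{gph}Q$ and $\operatorname{cl}\mathcal L$, respectively.

By Proposition 2.4, a subsequence converges weak\* to some $(z^*,p^*,a^*,b^*)$. This gives (4.3) and $z^*\in N_H^+(\bar z;\operatorname{cl}\mathcal L(\bar z))$. Finally, $z^*\neq0$ by the H-ISNC property. △

By Proposition 2.4, the assumption on the spaces holds whenever $X$, $Y$ and one of $Z,P$ are Stegall spaces while the remaining one has (S).

For strictly Lipschitzian $q$, Proposition 2.2(ii) reduces (4.2) to the form used in [20]: the adjoint generalized equation

$$0\in D_H^*q(\bar w)(p^*)+D_H^*Q(\bar w,\bar p)(p^*)$$

has only the solution $p^*=0$. If $\dim Z<\infty$ and $q$ is strictly differentiable at $\bar w$, then (4.3) implies

$$0\in\partial_H\langle z^*,f\rangle(\bar w)+\nabla q(\bar w)^*p^*+D_H^*Q(\bar w,\bar p)(p^*).$$

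In WCG Asplund spaces, Proposition 2.1 and the scalarization formula $D^*f(\bar w)(z^*)=\partial\langle z^*,f\rangle(\bar w)$ for strictly Lipschitzian mappings [19, Theorem 3.28] recover (1.2) under the assumptions of [20].

## 5 Characterization of Admissible Constraint Spaces

The final result shows that property (S) is forced by the conclusion, already for scalar problems with affine data.

**Theorem 5.1 (necessity of property (S)).** *For a Banach space $P_0$, the following are equivalent.*

*(i) $P_0$ has property (S).*

*(ii) For every Hilbert space $H$ and all Stegall spaces $X,Y,Z$, the conclusion of Theorem 4.2 holds with $P=P_0\times H$ whenever its assumptions on the problem data are satisfied.*

*(iii) For every Hilbert space $H$, this conclusion holds at local solutions satisfying (a) when $P=P_0\times H$, $X=Y=Z=\mathbb R$ with the usual order, $f$ is linear, $q$ is affine, and $Q$ is constant with a closed value.*

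**Proof.** Proposition 2.4 and Theorem 4.2 give (i)⇒(ii), and (ii)⇒(iii) is obvious.

Suppose that (i) fails. Then there are a complete metric space $T$, a minimal usco $\Phi\colon T\rightrightarrows\mathbb B_{P_0^*}$, and $\delta\in(0,2)$ such that $\operatorname{diam}\Phi(t)>\delta$ for all $t$. For $A\subset\mathbb B_{P_0^*}$ and $u\in P_0$, put

$$\operatorname{osc}(A,u):=\sup\langle A,u\rangle-\inf\langle A,u\rangle.$$

This function is $2$-Lipschitzian in $u$.

*Step 1: a closed epigraph.* Let $\mathcal T$ consist of the sequences $\tau=(U_k)_{k\ge1}$ of nonempty open subsets of $T$ with $\operatorname{cl}U_{k+1}\subset U_k$ and $\operatorname{diam}U_k\le2^{-k}$. Denote the unique point of $\bigcap_kU_k$ by $t(\tau)$.

Let $H_0$ be a Hilbert space with an orthonormal basis indexed by the finite initial segments $\tau|k$, and put

$$j(\tau):=\sum_{k\ge1}4^{-k}e_{\tau|k}.$$

If $\tau$ and $\tau'$ first differ at index $k$, then $4^{-k}\le\|j(\tau)-j(\tau')\|\le2\cdot4^{-k}$. Hence $j(\mathcal T)$ is closed, and $t(\tau)$ depends continuously on $j(\tau)$.

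With $b_k:=2^{-k}\delta/8$, define

$$h(j(\tau),u):=\min\langle\Phi(t(\tau)),u\rangle+\sum_{k\ge1}b_k\operatorname{osc}(\Phi(U_k),u),$$

and $h:=\infty$ outside $j(\mathcal T)\times P_0$. The first term is lower semicontinuous. The series is continuous, and it is $\delta/4$-Lipschitzian in $u$. Thus $\Theta:=\operatorname{epi}h$ is closed in $P:=H_0\times P_0\times\mathbb R$, a space of the required form.

*Step 2: normals to $\Theta$.* Take any $\vartheta=(j(\tau),u,\alpha)\in\Theta$, and let $\beta$ be the last component of an element of $\partial_\varepsilon^-d(\cdot;\Theta)(\vartheta)$. We claim that

$$\beta\ge-12\varepsilon/\delta.\tag{5.1}$$

Write $t:=t(\tau)$, $m:=\min\langle\Phi(t),u\rangle$ and $\omega:=\operatorname{osc}(\Phi(t),u)$.

Suppose first that $\omega>0$. Given $k\ge2$ and $\eta>0$, property (2.2) provides a nonempty open $U'\subset U_{k-1}$ with $|\langle c,u\rangle-m|<\eta$ for all $c\in\Phi(U')$. Choose $\tau'\in\mathcal T$ that agrees with $\tau$ before index $k$ and has $U_k'\subset U'$. For small $\eta$,

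$$h(j(\tau'),u)-h(j(\tau),u)\le\eta+\sum_{i\ge k}b_i(2\eta-\omega)\le-s_k,\qquad s_k:=b_k\omega/2.$$

It follows that $d(\vartheta-(0,0,s_k);\Theta)\le2\cdot4^{-k}=o(s_k)$. So $(0,0,-1)$ is tangent at $\vartheta$, and (2.1) gives $\beta\ge-\varepsilon$.

Suppose next that $\omega=0$. Choose $v\in\mathbb B_{P_0}$ with $\operatorname{osc}(\Phi(t),v)>\delta$, and put $\mu_\pm:=\min\langle\Phi(t),\pm v\rangle+\delta/4$. Since $\langle\cdot,u\rangle$ is constant on $\Phi(t)$,

$$h(j(\tau),u\pm sv)\le h(j(\tau),u)+s\mu_\pm\quad\text{for }s\ge0.$$

Hence both vectors $(0,\pm v,\mu_\pm)$ are tangent at $\vartheta$, and their norms are at most $3$. Adding the two inequalities (2.1) gives $\beta(\mu_++\mu_-)\le6\varepsilon$. Since $\mu_++\mu_-<-\delta/2$, this proves (5.1).

Consequently, at every point of $\Theta$, all elements of $N_H(\cdot;\Theta)$ have a nonnegative last component.

*Step 3: a problem without multipliers.* Fix $\tau_0\in\mathcal T$ and put

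$$f(x,y):=y,\qquad q(x,y):=-(j(\tau_0),0,y),\qquad Q\equiv\Theta.$$

We have $h(j(\tau_0),0)=0$ and $h(\cdot,u)\ge-\|u\|$. Therefore $\Sigma=\{(x,y)\mid y\ge0\}$, and $d((j(\tau_0),0,y);\Theta)\ge-y$ for $y<0$. Thus $\bar w=0$ is a solution at which (a) holds with $\kappa=1$.

Suppose that the conclusion of Theorem 4.2 holds. Then $z^*>0$ by (2.1). Since $\operatorname{gph}Q=\mathbb R^2\times\Theta$, the element of $D_H^*Q(\bar w,\bar p)(p^*)$ in (4.3) is zero, and $-p^*\in N_H(\bar p;\Theta)$. Let $\beta\ge0$ be the last component of $-p^*$. By Proposition 2.2(iii), the $y$-component of (4.3) reads $z^*+\beta=0$, which is impossible. Hence (iii) fails. △
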